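\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\ws}{\mathbf{w}^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\left\|#1\right\|_{\mathbb{T}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\newenvironment{proofsketch}{\noindent\textit{Proof Idea.}\ }{\hfill$\square$\par\bigskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Neuron Pruning at Any Fixed Depth:\\ An Exponential Computational Gap}
\author{Claude}
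\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to the Strong Lottery Ticket Hypothesis (SLTH), a wide enough random network can be turned into an approximation of a given target by pruning alone. When individual weights may be removed, a width logarithmic in $1/\eps$ gives accuracy $\eps$, and the subnetwork can be computed efficiently from the target. When only whole neurons may be removed, a width of $\Omega(1/\eps)$ is known to be necessary, but only for networks with one hidden layer.
We prove that, for efficient algorithms, the exponential gap holds at every fixed depth. Assuming subexponential hardness of Learning With Errors, an algorithm that approximates a single known ReLU neuron in dimension $d$ by removing neurons from a Gaussian network with $L$ hidden layers needs either time $2^{d^{\Omega_L(1)}}$ or width $(1/\eps)^{\Omega_L(1)}$. This holds for $\eps$ ranging from inverse polynomial to subexponentially small in $d$, and even if the algorithm may also retrain all biases.
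The polynomial dependence on $1/\eps$ is attained by a simple thresholding rule. The obstruction is computational: with random first-layer biases, accurate subnetworks exist at a width logarithmic in $1/\eps$, but they cannot be found efficiently.
\end{abstract}

\section{Introduction}

Large neural networks can lose most of their parameters with little effect on their accuracy. The \emph{Lottery Ticket Hypothesis} \cite{FC19} attributes this to small subnetworks that are present at initialization and can be trained on their own. Experiments later found subnetworks that are accurate with no training at all \cite{RWKFR20}. The \emph{Strong Lottery Ticket Hypothesis} (SLTH) is the claim that such subnetworks, or tickets, exist for every sufficiently small target. Its appeal is that pruning could then take the place of training.

For \emph{weight pruning}, which deletes individual edges, the hypothesis is a theorem \cite{MYSS20}, and an overhead logarithmic in the accuracy $1/\eps$ is enough \cite{PRNVP20,OHR20}. The proof in \cite{PRNVP20} is also an algorithm. Each target weight is matched by a subset sum of logarithmically many random numbers, and all these subsets can be tried in time polynomial in $1/\eps$ and the size of the target.

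The resulting sparsity pattern is irregular, and is hard to exploit in hardware. \emph{Neuron pruning} deletes whole hidden units and leaves a smaller dense network, so it is the more useful operation. Ferr\'e, Giroire, Mallmann-Trenn and Natale \cite{FGMN26} showed that it is also much weaker when the network has one hidden layer: approximating one ReLU neuron requires width $\Omega(1/\eps)$. They took this as evidence against neuron pruning in deep networks, and left deeper architectures open.

The deep case is the one that matters for the SLTH, because the weight pruning constructions themselves use a random network that is deeper than the target. Depth also removes the obstruction found in \cite{FGMN26}. With one hidden layer, the kinks of a pruned network lie on hyperplanes fixed at initialization. With two, the kink of a second-layer neuron can be moved to exponentially many positions by choosing which first-layer neurons to keep. This leads to two questions: \emph{can a few extra layers make neuron pruning competitive with weight pruning? If deep networks contain good neuron-pruned tickets, can these tickets be found?}

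\paragraph{Our Contribution}
We show that no fixed number of layers closes the gap for efficient algorithms. The target is a single ReLU neuron in dimension $d$, and the algorithm knows it exactly. Under the subexponential hardness of Learning With Errors (LWE), we prove the following.
\begin{itemize}
\item In a Gaussian network with $L$ hidden layers, neuron pruning in time $2^{d^{c}}$ requires width $(1/\eps)^{1/2^{L+4}}$ (Theorem~\ref{thm:main}). Here $c>0$ is a constant, which can be taken arbitrarily close to $1$ if the known attacks on LWE are essentially optimal. In comparison, weight pruning needs width $O(d\log(d/\eps))$ and time $\mathrm{poly}(d/\eps)$.
\item If the weights after the first layer lie in $\{-1,0,1\}$, the bound improves to $(1/\eps)^{1/(3L+13)}$, and the depth may grow with $d$ (Theorem~\ref{thm:ternary}).
\end{itemize}
Both bounds hold even if the algorithm also chooses every bias and rescales the output. Both also exclude accuracy on a noticeable fraction of the inputs that activate the target, which is a weaker goal than uniform approximation.

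Two upper bounds, proved by standard methods, show that Theorem~\ref{thm:main} has the right form (Proposition~\ref{prop:upper}). A polynomial-time rule succeeds at width $O(d^2/\eps^2)$, so efficient neuron pruning needs width $(1/\eps)^{\Theta(1)}$ at every fixed depth $L\ge2$. With random first-layer biases, tickets exist at width $O(d^2\log(d/\eps))$, so the restriction on the running time cannot be dropped. To our knowledge, this is the first proved gap between the existence of strong lottery tickets for a known target and the ability to find them.

The technical difficulty is that the algorithm chooses the masks of all layers together. Each layer poses a subset sum problem, but its coefficients and its target are real numbers that the algorithm controls through the other layers. We therefore remove the layers one at a time. Each step replaces a Gaussian matrix by an indistinguishable matrix with hidden arithmetic structure, and then uses Dirichlet's approximation theorem to pass that structure to the adjacent layer.

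\section{Related Work}

The SLTH for weight pruning was proved in \cite{MYSS20} and sharpened to logarithmic overhead in \cite{PRNVP20,OHR20}. The argument of \cite{PRNVP20} rests on Lueker's theorem on random subset sums \cite{Lue98}. Extensions cover other activations and smaller depth \cite{Bur22} and quantized weights \cite{KN26}. Heuristics for finding tickets are studied in \cite{RWKFR20,CBCD26}, among many others. It was noted in \cite{MYSS20} that finding a ticket from data inherits the worst-case hardness of learning. That observation applies to all forms of pruning alike, and says nothing when the target is a known single neuron.

For structured pruning, \cite{MYSS20} related neuron pruning of one hidden layer to random features, for which lower bounds are known \cite{YS19,KMS20}. The closest work to ours is \cite{FGMN26}. For one bias-free hidden layer, it gives the width bounds $\min\{\Omega(d/\eps),2^{\Omega(d)}\}$ with unit output weights and $\Omega(\sqrt d\log d/\eps)$ with Gaussian output weights. These bounds are unconditional, and our results are of interest for $L\ge2$. On the positive side, da Cunha, d'Amore and Natale \cite{CDN23} obtain tickets with polylogarithmic dependence on $1/\eps$ by combining block and filter pruning. They use a multidimensional subset sum theorem, in the line of \cite{BCC22}, whose proof gives no efficient algorithm. Training only the biases of a random network gives universal approximation \cite{WPR24}, and our lower bounds apply to that model too. If a real scale and a shift can be tuned at every neuron, targets can be represented exactly \cite{GRP23}.

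On the computational side, Vafa and Vaikuntanathan \cite{VV25} derive from lattice assumptions that it is hard to find a nonzero $\{-1,0,1\}$ vector on which one Gaussian matrix is very small. Bogdanov, Rosen and Vafa \cite{BRV26} use such hardness to plant backdoors in deep networks, and Continuous LWE \cite{BRST21} is an earlier link between lattices and Gaussian data. The hardness result of \cite{VV25} concerns one matrix acting on short integer vectors, and it is close in substance to the one-layer case of our argument. From it we take the idea of hiding residues in the low-order digits of Gaussian entries. We also use the lossy mode of LWE \cite{GKPV10,AKPW13}, and the idea of making a function lossy and then guessing its output, as in \cite{Zha16}. What is new here is the induction that carries these tools through a product of real matrices with adaptively chosen masks.

\section{Preliminaries and Setup}
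\label{sec:prelim}

Vectors are written in boldface, logarithms are in base $2$, and $[N]=\{1,\dots,N\}$. We write $\sigma(t)=\max\{t,0\}$, and $\tn{\xi}$ for the distance from $\xi\in\R$ to the nearest integer. A \emph{mask} is a diagonal matrix with entries in $\{0,1\}$.

A network with $L$ hidden layers of width $N$ has weights $W_1\in\R^{N\times d}$, $W_2,\dots,W_L\in\R^{N\times N}$ and $\bv a\in\R^N$. It is \emph{Gaussian} if all these entries are independent $\mathcal N(0,1)$ variables. Masks $M_\ell$, biases $\bv b_\ell\in\R^N$ and a scale $\lambda\in\R$ define the function
\begin{equation}\label{eq:net}
g(\bv x)=\lambda\ip{\bv a}{\bv x_L},\qquad \bv x_0=\bv x,\qquad \bv x_\ell=M_\ell\,\sigma(W_\ell\bv x_{\ell-1}+\bv b_\ell).
\end{equation}
\emph{Neuron pruning} chooses only the masks, with $\lambda=1$ and the biases given. As in \cite{FGMN26}, the target is $f(\bv x)=\sigma(\ip{\ws}{\bv x})$ with $\|\ws\|_2=\sqrt d$.

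\begin{definition}[Approximation and inputs]
A function $g$ \emph{$\eps$-approximates} $f$ if $|g(\bv x)-f(\bv x)|\le\eps$ whenever $\|\bv x\|_2\le1$. A random input $\bv x\in\R^d$ is \emph{spread} if its coordinates are independent, each has a density bounded by $\sqrt d$, and $\Ex\|\bv x\|_2^2\le d$.
\end{definition}

The standard Gaussian vector and the uniform vector in $[-d^{-1/2},d^{-1/2}]^d$ are spread. Our lower bounds give the algorithm more freedom than neuron pruning does.

\begin{definition}[Pruning algorithm]
A \emph{pruning algorithm of cost $T$} is a randomized Boolean circuit with at most $T$ gates, which may depend on $d,N,L$ and $\ws$. It has access to the weights, rounded down to $T$ binary places. It outputs the masks $M_\ell$, the biases $\bv b_\ell$ and the scale $\lambda$, each number having at most $T$ binary digits.
\end{definition}

Such an algorithm may set the biases to zero or draw them at random. Multiplying a weight matrix by a positive constant can be absorbed into the biases and $\lambda$. Up to rounding, the definition therefore covers the usual Gaussian initializations.

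\begin{assumption}[Subexponential LWE]\label{ass:lwe}
There are $\alpha,\beta\in(0,1)$ such that the following holds for all large $n$, all primes $q$ with $n\le q\le2^{n^\beta}$, and all $N\le2^{n^\alpha}$. Let $A\in\Z_q^{n\times N}$, $\bv s\in\Z_q^n$ and $\bv c\in\Z_q^N$ be uniform. Let $\bv e\in\Z^N$ have $\mathcal N(0,n)$ entries rounded to the nearest integer, all these variables being independent. Then no circuit with at most $2^{n^\alpha}$ gates distinguishes $(A,\ \bv s^\top A+\bv e^\top\bmod q)$ from $(A,\bv c^\top)$ with advantage greater than $2^{-n^\alpha}$.
\end{assumption}

This is a standard assumption in cryptography. It is supported by quantum reductions from worst-case lattice problems \cite{Reg09,PRS17}. The known attacks take time $2^{n^{1-\beta-o(1)}}$, so they are consistent with it whenever $\alpha+\beta<1$. We need it only for some pair of positive constants.

\section{Main Results}

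Our main theorem says that an efficient algorithm can reach only an accuracy that is inverse polynomial in the width. We describe the argument here and give the proof in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:lwe} holds. Fix $L\ge1$ and $0<c<\alpha^L$. There is $c'\in(0,c)$ such that the following holds for all large $d$. Let
\[
d\le N\le2^{d^{c'}},\qquad 0<\eps\le N^{-2^{L+4}},\qquad \|\ws\|_2=\sqrt d .
\]
Let $g$ be produced from a Gaussian network with $L$ hidden layers of width $N$ by a pruning algorithm of cost $2^{d^c}$. Then, for every spread input $\bv x$ independent of $g$,
\begin{equation}\label{eq:main}
\Pr_{g,\bv x}\bigl(|g(\bv x)-\ip{\ws}{\bv x}|\le\eps\bigr)\le\frac5N .
\end{equation}
In particular, $g$ $\eps$-approximates $f$ with probability at most $10/N$.
\end{theorem}

The last claim follows by taking $\bv x$ uniform in $[-d^{-1/2},d^{-1/2}]^d$, since then $f(\bv x)=\ip{\ws}{\bv x}$ with probability $1/2$. A network of width less than $d$ can be obtained by pruning one of width $d$. Hence, for $2^{-d^{c'}}\le\eps\le d^{-2^{L+4}}$, success with probability above $10/d$ requires
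\[
N>(1/\eps)^{1/2^{L+4}} .
\]

\begin{proofsketch}
The network has at most $(N+1)^L$ linear pieces on any line. If its values are close to those of the target, its gradient must therefore be close to $\ws$. The gradient is a product $\lambda W_1^\top D_1\cdots W_L^\top D_L\bv a$, where the masks $D_\ell$ record which neurons are kept and active. By symmetry, we may replace $\ws$ by a random sign vector (Section~\ref{sec:product}).

We read this product from right to left and maintain one invariant: apart from some coordinates whose values are known, coordinate $i$ of the current vector is close to an integer multiple of a known number $\theta_i$ (Section~\ref{sec:grids}). This is true of $D_L\bv a$, with $\theta_i=|a_i|$.

To pass through the next matrix, we scale its $i$-th column by $\theta_i$ and look at its low-order digits. These are nearly uniform. Under LWE, they can be replaced by a noisy matrix of low rank without the algorithm noticing. The next vector then has few possible residues modulo a small number $\delta$, and we guess the right one (Section~\ref{sec:lossy}).

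After masking, each coordinate is either zero or close to a known coset of $\delta\Z$. Dirichlet's theorem places both possibilities near one finer grid, which restores the invariant (Section~\ref{sec:remove}). The ratio of grid spacing to error drops to about its square root, and this is the source of the exponent $2^{L}$. When we reach the first layer, the guessed residue is compatible with very few sign vectors (Section~\ref{sec:first}).

Each guess lowers the success probability. We compensate by using a larger LWE dimension at each successive layer (Section~\ref{sec:assemble}).
\end{proofsketch}

If the later layers have small integer weights, the invariant holds at the first layer from the start. This gives a better exponent and allows growing depth. The model is a deep version of the unit and Rademacher output weights of \cite{FGMN26}.

\begin{theorem}\label{thm:ternary}
Suppose that Assumption~\ref{ass:lwe} holds, and fix $0<c<\alpha$. There is $c'>0$ such that, for all large $d$, the conclusions of Theorem~\ref{thm:main} hold in the following setting. The matrix $W_1$ is Gaussian. The algorithm has cost $2^{d^c}$ and also chooses $W_2,\dots,W_L,\bv a$, with entries in $\{-1,0,1\}$. The parameters satisfy $N\ge d$, $L\log N\le d^{c'}$ and $\eps\le N^{-(3L+13)}$.
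\end{theorem}

The proof is in Appendix~\ref{app:ternary}, where we also note that the exponent must grow linearly with $L$ in this model. The next proposition, proved in Appendix~\ref{app:upper}, gives the upper bounds to be compared with Theorem~\ref{thm:main}. Part (b) uses the second moment method for multidimensional subset sums, as in \cite{BCC22,CDN23}. Part (c) is the construction of \cite{PRNVP20}.

\begin{proposition}\label{prop:upper}
Fix $L\ge2$. There is a constant $C_L$ such that the following holds for all large $d$ and all $\eps\in[2^{-d},1]$. Consider a Gaussian network with $\lambda=1$, with independent $\mathcal N(0,\varsigma^2)$ biases in the first layer, where $0\le\varsigma^2\le d$, and with no other biases. Each of the following holds with probability at least $0.9$.
\begin{enumerate}
\item[(a)] If $N\ge C_Ld^2/\eps^2$, a polynomial-time neuron pruning rule $\eps$-approximates $f$.
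\item[(b)] If $N\ge C_Ld^2\log(d/\eps)$ and $\varsigma^2=d$, some neuron-pruned subnetwork $\eps$-approximates $f$. One can be found by testing $(d/\eps)^{O(d)}$ candidates.
\item[(c)] If $N\ge C_Ld\log(d/\eps)$, pruning individual weights and biases $\eps$-approximates $f$ in time $\mathrm{poly}(N,1/\eps)$.
\end{enumerate}
\end{proposition}

Up to rescaling, $\varsigma^2=d$ is the common choice of weights of variance $1/d$ and biases of variance $1$. For $\eps=2^{-d^{c'}}$, the results in this model read as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Method & Time & Width\\
\hline
Weight pruning & $2^{O(d^{c'})}$ & $O(d^{1+c'})$ suffices\\
Neuron pruning & $2^{O(d^{1+c'})}$ & $O(d^{2+c'})$ suffices\\
Neuron pruning & at most $2^{d^{c}}$ & $2^{\Theta(d^{c'})}$ is necessary and sufficient\\
\hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}
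\label{sec:proof}

We argue by contradiction, and all asymptotic notation refers to a sequence of counterexamples with $d\to\infty$. Put
\[
T=\lceil2^{d^c}\rceil,\qquad P=T^2,\qquad Q_k=N^{5(2^k-1)},\quad\text{so that}\quad Q_1=N^5,\quad Q_k=N^5Q_{k-1}^2 .
\]
A bar denotes rounding every entry down to a multiple of $2^{-P}$. We use a tolerance $\eta$, which is a negative integer power of $N$, and a prime $q\in[1/\eta,2/\eta]$. The value of $\eta$ is fixed in Section~\ref{sec:assemble}. Until then we only use that
\begin{equation}\label{eq:standing}
d\le N,\qquad N^L\le q\le T,\qquad \eta Q_k^2\le1\ \text{ for every level $k$ under consideration.}
\end{equation}

\subsection{From approximation to a masked matrix product}
\label{sec:product}

For a network as in \eqref{eq:net}, let $D_\ell(\bv x)$ be the mask of the neurons in layer $\ell$ that are kept and have positive pre-activation at $\bv x$. Define
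\[
\bv J(\bv x)=\lambda\,W_1^\top D_1(\bv x)W_2^\top D_2(\bv x)\cdots W_L^\top D_L(\bv x)\,\bv a .
\]
On a set where all these masks are constant, $g$ agrees with an affine function of gradient $\bv J$.

\begin{lemma}[Accurate values force an accurate gradient]\label{lem:gradient}
Fix a network $g$. Let $\bv x$ have independent coordinates, each of which falls in any interval $I$ with probability at most $\sqrt d\,(|I|+\rho)$. Then, for all $\zeta,\tau>0$,
\[
\Pr\bigl(|g(\bv x)-\ip{\ws}{\bv x}|\le\zeta\ \text{ and }\ \|\bv J(\bv x)-\ws\|_\infty>\tau\bigr)\le d^{3/2}(N+1)^L\,(2\zeta/\tau+\rho).
\]
\end{lemma}

Let $G_1\in\R^{d\times N}$, $G_2,\dots,G_L\in\R^{N\times N}$ and $\bv a\in\R^N$ be standard Gaussian, and let $\bv t\in\{\pm1\}^d$ be uniform, all independent. We call a matrix or vector \emph{bounded} if its entries lie in $[-N,N]$.

\begin{lemma}[A pruning algorithm steers a matrix product]\label{lem:product}
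Suppose that a pruning algorithm of cost $T$ violates \eqref{eq:main} for some $\eps\le\eta N^{-2L-4}$. Then there is a circuit of size $T^{O(1)}$ which, given $\bv t,\bar G_1,\dots,\bar G_L,\bar{\bv a}$, outputs masks $D_1,\dots,D_L$ and a rational $\lambda$ with the following property. With probability at least $2/N$, its inputs are bounded and
\begin{equation}\label{eq:product}
\bigl\|\lambda\,\bar G_1D_1\bar G_2D_2\cdots\bar G_LD_L\bar{\bv a}-\bv t\bigr\|_\infty\le\eta .
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:omitted}. The rest of the argument concerns only \eqref{eq:product}.

\subsection{Grids and solvers}
\label{sec:grids}

We now define the problem that remains when only the first $k$ matrices are left.

\begin{definition}[Grid]
A \emph{level-$k$ grid} consists of a set $X\subseteq[N]$, a rational vector $\bv y\in\R^N$ supported on $X$, and rational spacings $\theta_i\ge\eta Q_k^2$ for $i\notin X$. A vector $\bv h\in\R^N$ \emph{fits} the grid if $\|\bv h\|_\infty\le1$ and there is a nonzero $\bv z\in\Z^N$, vanishing on $X$, such that
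\[
|h_i-y_i|\le\eta\quad(i\in X),\qquad |h_i-\theta_iz_i|\le\eta\quad(i\notin X).
\]
\end{definition}

Since $\theta_i>2\eta$, the vector $\bv z$ is unique and is computed from $\bv h$ by rounding. From $\theta_i|z_i|\le2$ and $1/\eta\le q$ we get
\begin{equation}\label{eq:zbound}
0<\|\bv z\|_\infty\le2q/Q_k^2<q .
\end{equation}

\begin{definition}[Solver]
A \emph{level-$k$ solver} is a level-$k$ grid together with a randomized circuit, of total description size $T^{O(1)}$. The circuit receives $\bv t,\bar G_1,\dots,\bar G_k$. It outputs masks $D_1,\dots,D_{k-1}$, a rational vector $\bv h$ and a rational $\lambda$. It \emph{succeeds} if its inputs are bounded, $\bv h$ fits the grid, and
\begin{equation}\label{eq:solver}
\bigl\|\lambda\,\bar G_1D_1\cdots\bar G_{k-1}D_{k-1}\bar G_k\bv h-\bv t\bigr\|_\infty\le\eta .
\end{equation}
\end{definition}

The grid is fixed before the inputs are drawn. All numbers involved are rational, so success can be checked exactly by a circuit of size $T^{O(1)}$.

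\subsection{Replacing a layer by a lossy one}
\label{sec:lossy}

Fix a level $k$, and let $r\le N$ be the number of rows of $G_k$. Put
\[
Q=Q_k,\qquad \delta=\eta Q^2/N^2 .
\]
We call $\xi\in\R$ \emph{resonant} if $\tn{\kappa\xi}\le1/Q$ for some integer $1\le\kappa\le Q/(6N)$. We call an integer $n$ \emph{admissible} for a success probability $p$ if
\[
n\le d,\qquad \log q\le n^\beta,\qquad \log(T/p)=o(n^\alpha).
\]
For such an $n$, we write $m=\lceil2n\log q\rceil$.

\begin{lemma}[The output of a layer can be guessed modulo $\delta$]\label{lem:lossy}
Suppose that a level-$k$ solver succeeds with probability at least $p$, and that $n$ is admissible for $p$. Then there are a bounded matrix $F$ with entries in $2^{-P}\Z$, and reals $\xi_1,\dots,\xi_r$ of which fewer than $m$ are resonant, with the following property. If the input $\bar G_k$ is set to $F$, then with probability at least $p/(5q^n)$ the solver succeeds and
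\begin{equation}\label{eq:residue}
\tn{\frac{(F\bv h)_j}{\delta}-\xi_j}\le\frac{3N^4}{Q^2}\qquad\text{for all }j\in[r].
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu=2^{-n^\alpha}$. Admissibility gives $N\nu=o(p)$ and $T^{O(1)}\le1/\nu$.

\smallskip\noindent\textbf{Step 1: labels.}
For $i\notin X$, put $s_i=\theta_i/\delta\ge N^2$. The \emph{$i$-label} of a real number $Z$ is $\lfloor qs_iZ\rfloor\bmod q$. Let $Z$ be standard Gaussian, and let $\psi$ be the density of $s_iZ$. Each superlevel set of $\psi$ is an interval, and the number of points of $x+\Z$ in an interval differs from its length by at most $1$. Integrating over the levels gives
\[
\Bigl|\sum_{l\in\Z}\psi(x+l)-1\Bigr|\le\max\psi\le\frac{0.4}{N^2}\qquad\text{for every }x .
\]
Hence each label has probability between $(1-0.4/N^2)/q$ and $(1+0.4/N^2)/q$.

\smallskip\noindent\textbf{Step 2: a test.}
Given $C\in\Z_q^{(r+1)\times N}$, with rows $\bv C_0,\dots,\bv C_r$, draw a matrix $G\in\R^{r\times N}$ with independent entries as follows. For $i\in X$, the entry $G_{ji}$ is standard Gaussian. For $i\notin X$, it is standard Gaussian conditioned on having $i$-label $C_{ji}$. Run the solver with $\bar G_k=\bar G$ and with its other inputs freshly drawn. The test \emph{accepts} if the solver succeeds and the vector $\bv z$ associated with $\bv h$ satisfies
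\[
\tn{\ip{\bv C_0}{\bv z}/q}>1/4 .
\]
Each label has probability at least $1/(2q)\ge1/(2T)$. Rejection sampling, with Gaussians generated to $T^{O(1)}$ digits, therefore implements the test by a circuit of size $T^{O(1)}$, up to an error of $2^{-T}\le\nu$ in total variation.

Suppose that $C$ is uniform. By Step 1, the density of $G$ is everywhere at least $(1+0.4/N^2)^{-N^2}\ge2/3$ times the standard Gaussian density. So the solver succeeds with probability at least $2p/3$. The row $\bv C_0$ is independent of the run, and $\bv z\not\equiv0\pmod q$ by \eqref{eq:zbound}. Thus $\ip{\bv C_0}{\bv z}$ is uniform in $\Z_q$, and the second condition has conditional probability at least $1/3$. The test accepts with probability at least $2p/9$.

\smallskip\noindent\textbf{Step 3: the lossy matrix.}
From now on let
\[
C=BA+E\bmod q,
\]
where $A\in\Z_q^{n\times N}$ and $B\in\Z_q^{(r+1)\times n}$ are uniform and $E$ has independent rounded $\mathcal N(0,n)$ entries. We can pass from the uniform matrix to this one by changing one row at a time. Each change is an instance of Assumption~\ref{ass:lwe}, because the other rows can be generated from $A$. The test therefore still accepts with probability at least $2p/9-O(N\nu)$.

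Write $\bv G_j$, $\bv B_j$, $\bv E_j$ for the rows of $G$, $B$, $E$. For $\bv u\in\Z_q^n$ and $j\in[r]$, define
\[
\xi_j(\bv u)=\frac{\ip{\bv G_j}{\bv y}}{\delta}+\frac{\ip{\bv B_j}{\bv u}}{q}\pmod1 .
\]
Call $(A,B,E,G)$ \emph{typical} if all entries of $E$ lie in $[-N^2,N^2]$ and, for every $\bv u\ne0$, fewer than $m$ of the numbers $\xi_j(\bv u)$ are resonant.

Since $n\le N$, the condition on $E$ fails with probability at most $2^{-N}\le\nu$. For the other condition, fix $\bv u\ne0$ and condition on the columns of $G$ indexed by $X$. These columns determine every $\ip{\bv G_j}{\bv y}$ and are independent of $B$. The numbers $\xi_j(\bv u)$ are then independent. Since $q$ is prime, $\kappa\xi_j(\bv u)$ is uniform on a coset of $\frac1q\Z/\Z$ for each $1\le\kappa<q$. Using $q\ge Q$, each $\xi_j(\bv u)$ is resonant with probability at most
\[
\frac{Q}{6N}\Bigl(\frac2Q+\frac1q\Bigr)\le\frac1{2N}.
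\]
So $m$ or more of them are resonant with probability at most $N^m(2N)^{-m}\le q^{-2n}$. A union bound over $\bv u$ gives $q^{-n}\le\nu$. We conclude that, with probability at least $2p/9-O(N\nu)\ge p/5$, the tuple is typical and the test accepts.

\smallskip\noindent\textbf{Step 4: the residue.}
Suppose that this event occurs, and put $\bv u=A\bv z\bmod q$. If $\bv u=0$, then $\ip{\bv C_0}{\bv z}\equiv\ip{\bv E_0}{\bv z}\pmod q$. By \eqref{eq:zbound}, the latter has absolute value at most $2N^3q/Q^2\le q/4$, which contradicts acceptance. So $\bv u\ne0$.

The matrix $\bar G$ is bounded, $\bv h$ fits the grid, and $2^{-P}\le\eta$. Therefore
\[
\Bigl|(\bar G\bv h)_j-\ip{\bv G_j}{\bv y}-\sum_{i\notin X}\theta_iG_{ji}z_i\Bigr|\le N\eta+N(N+1)\eta\le2N^2\eta=\frac{2N^4}{Q^2}\,\delta .
\]
By the definition of the labels, $\theta_iG_{ji}/\delta\equiv(C_{ji}+\varphi_{ji})/q\pmod1$ for some $\varphi_{ji}\in[0,1)$. Since $\bv z$ is an integer vector that vanishes on $X$,
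\[
\frac1\delta\sum_{i\notin X}\theta_iG_{ji}z_i\equiv\frac{\ip{\bv B_j}{\bv u}}q+\frac1q\sum_{i\notin X}(E_{ji}+\varphi_{ji})z_i\pmod 1 .
\]
By \eqref{eq:zbound}, the last term has absolute value at most $2N(N^2+1)/Q^2\le N^4/Q^2$. Hence $\tn{(\bar G\bv h)_j/\delta-\xi_j(\bv u)}\le3N^4/Q^2$ for every $j\in[r]$.

The coins of the solver and its other inputs are independent of $(A,B,E,G)$. By averaging, fix a typical tuple for which the test accepts with probability at least $p/5$. Then fix a value $\bv u\ne0$ that occurs together with acceptance with probability at least $p/(5q^n)$. The lemma holds with $F=\bar G$ and $\xi_j=\xi_j(\bv u)$.
\end{proof}

\subsection{Removing a layer}
\label{sec:remove}

Lemma~\ref{lem:lossy} confines each output coordinate to a shifted grid. The next mask may also set that coordinate to zero, so we need a grid that contains both possibilities.

\begin{lemma}[From level $k$ to level $k-1$]\label{lem:remove}
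Let $k\ge2$. Suppose that a level-$k$ solver succeeds with probability at least $p$, and that $n$ is admissible for $p$. Then some level-$(k-1)$ solver succeeds with probability at least $p\,2^{-3n\log^2q}$.
\end{lemma}

\begin{proof}
Take $F$ and $\xi_1,\dots,\xi_N$ from Lemma~\ref{lem:lossy}. Let $X'$ be the set of indices $j$ with $\xi_j$ resonant, so that $|X'|<m$.

For $j\notin X'$, Dirichlet's approximation theorem gives an integer $1\le\kappa_j\le Q$ with $\tn{\kappa_j\xi_j}\le1/Q$. Since $\xi_j$ is not resonant, $\kappa_j>Q/(6N)$. Hence $\xi_j$ is within $6N/Q^2$ of a multiple of $1/\kappa_j$. Put
\[
\theta_j'=\frac{\delta}{N^3\kappa_j}\ \ge\ \frac{\eta Q}{N^5}=\eta Q_{k-1}^2 .
\]

The new circuit runs the old one with $\bar G_k=F$ and computes $\bv v=F\bv h$. Suppose that the old solver succeeds and that \eqref{eq:residue} holds. Then $\|\bv v\|_\infty\le N^2$. For $j\notin X'$, the number $v_j/\delta$ is within $4N^4/Q^2$ of a multiple of $1/\kappa_j$. This multiple is not zero, because $\tn{\xi_j}>1/Q$ and $Q\ge N^5$ give
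\[
|v_j|/\delta>1/Q-3N^4/Q^2>4N^4/Q^2 .
\]
Multiplying by $\delta/N^3$, and using $4N\delta/Q^2=4\eta/N\le\eta$, we obtain
\begin{equation}\label{eq:newgrid}
v_j/N^3\text{ is within $\eta$ of a nonzero multiple of }\theta_j'\qquad(j\notin X').
\end{equation}

Let $\bv h^\circ=D_{k-1}\bv v$. This vector is nonzero by \eqref{eq:solver}. We define a multiple $\bv h'$ of it.

\smallskip\noindent\textbf{Case 1: $D_{k-1}$ keeps an index outside $X'$.}
Put $\bv h'=\bv h^\circ/N^3$. Let $\bv y'$ be its restriction to $X'$, rounded to multiples of $\eta$. By \eqref{eq:newgrid}, $\bv h'$ fits the level-$(k-1)$ grid given by $X'$, $\bv y'$ and the spacings $\theta_j'$. The kept index outside $X'$ makes the associated integer vector nonzero.

\smallskip\noindent\textbf{Case 2: $D_{k-1}$ keeps only indices in $X'$.}
Let $j_0\in X'$ maximize $|h^\circ_j|$, and put $\bv h'=\bv h^\circ/h^\circ_{j_0}$. Let $\bv y'$ be its restriction to $X'\setminus\{j_0\}$, rounded to multiples of $\eta$. Then $\bv h'$ fits the level-$(k-1)$ grid given by $X'\setminus\{j_0\}$, $\bv y'$ and spacings all equal to $1$. The associated integer vector is the $j_0$-th basis vector.

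\smallskip
The new circuit outputs $D_1,\dots,D_{k-2}$, the vector $\bv h'$, and the scalar $\lambda'$ with $\lambda'\bv h'=\lambda\bv h^\circ$. The product in \eqref{eq:solver} is unchanged.

It remains to commit to one grid. Each entry of $\bv y'$ takes at most $2/\eta+1\le3q$ values, so the two cases produce at most $(m+1)(3q)^m$ grids. With the most likely of them, the new solver succeeds with probability at least
\[
\frac{p}{5q^n(m+1)(3q)^m}\ge p\,2^{-3n\log^2q}.\qedhere
\]
\end{proof}

\subsection{The first layer}
\label{sec:first}

\begin{lemma}[Few targets are reachable]\label{lem:first}
Suppose that a level-$1$ solver succeeds with probability at least $p$, and that $n$ is admissible for $p$. Then $p\le20\,q^{3n}\,2^{-d}$.
\end{lemma}

\begin{proof}
Take $F$ and $\xi_1,\dots,\xi_d$ from Lemma~\ref{lem:lossy}, now with $Q=N^5$. Call $\bv t$ \emph{reachable} if some run on the input $(\bv t,F)$ succeeds and satisfies \eqref{eq:residue}.

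In such a run, $\bv v=F\bv h$ satisfies $|v_j|\le N^2$ and $|\lambda v_j-t_j|\le\eta\le1/2$. So $|\lambda|\ge1/(2N^2)$, and
\[
|t_jv_j-1/\lambda|\le2N^2\eta=2N^4\delta/Q^2 .
\]
Together with \eqref{eq:residue}, this gives $\tn{t_j\xi_j-1/(\lambda\delta)}\le5N^4/Q^2$. Therefore
\[
\tn{t_j\xi_j-t_1\xi_1}\le10N^4/Q^2\qquad\text{for all }j\in[d].
\]
Suppose that two reachable vectors agree in coordinate $1$ and differ in coordinate $j$. Then $\tn{2\xi_j}\le20N^4/Q^2\le1/Q$, so $\xi_j$ is resonant. A reachable vector is thus determined by its first coordinate and its resonant coordinates, and there are at most $2^{m+1}$ reachable vectors. It follows that $p/(5q^n)\le2^{m+1-d}$. Finally, $2^m\le2q^{2n}$.
\end{proof}

\subsection{Putting the layers together}
\label{sec:assemble}

Since $c<\alpha^L$, we can choose $1>\gamma_1>\dots>\gamma_L>0$ with $\gamma_{k+1}<\alpha\gamma_k$ for $k<L$ and $c<\alpha\gamma_L$. Then choose $c'>0$ so small that
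\[
c'<c,\qquad c'<\beta\gamma_L,\qquad \gamma_1+c'<1,\qquad \gamma_{k+1}+2c'<\alpha\gamma_k\quad(k<L).
\]
Set $n_k=\lceil d^{\gamma_k}\rceil$ and $\eta=N^{-3}Q_L^{-2}$. Then $\log q=O(d^{c'})$, and \eqref{eq:standing} holds for all $k\le L$. Moreover,
\[
\eta N^{-2L-4}=N^{-(10\cdot2^L+2L-3)}\ge N^{-2^{L+4}}\ge\eps ,
\]
so a violation of \eqref{eq:main} yields the circuit of Lemma~\ref{lem:product}.

With probability at least $1-1/N$, all entries of $\bar{\bv a}$ have absolute value at least $N^{-2}$. By averaging, we can fix a bounded $\bar{\bv a}$ with this property for which the event in Lemma~\ref{lem:product} has probability at least $1/N$. On that event, $\bv h=D_L\bar{\bv a}/N$ is nonzero. It fits the grid with $X=\emptyset$ and
\[
\theta_i=|\bar a_i|/N\ge N^{-3}=\eta Q_L^2 .
\]
After multiplying $\lambda$ by $N$, we have a level-$L$ solver with success probability at least $p_L=1/N$.

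Define $p_{k-1}=p_k\,2^{-3n_k\log^2q}$ for $k=L,\dots,2$. Then $\log(1/p_L)\le d^{c'}$, and $\log(1/p_k)=O(d^{\gamma_{k+1}+2c'})$ for $k<L$. By the choice of the constants, $n_k$ is admissible for $p_k$ at every level. Applying Lemma~\ref{lem:remove} $L-1$ times gives a level-$1$ solver with success probability at least $p_1=2^{-o(d)}$. Its size is $T^{O(1)}$, because $L$ is fixed. But Lemma~\ref{lem:first} gives
\[
p_1\le20\,q^{3n_1}2^{-d}=2^{-d+O(d^{\gamma_1+c'})}=2^{-d+o(d)} .
\]
This contradiction proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Conclusion and Future Work}

Under subexponential LWE, efficient neuron pruning needs a width polynomial in $1/\eps$ at every fixed depth, while efficient weight pruning needs only a logarithmic one. The exponential gap of \cite{FGMN26} therefore survives in deep networks, although its cause changes. With one hidden layer, good tickets are absent. With more layers they may be present, and the obstacle is finding them. An existence theorem for structured tickets thus need not lead to an efficient construction, even when the target is known.

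We have not determined the exponent of $1/\eps$. For Gaussian networks with $L\ge2$, our bounds leave it between $2^{-L-4}$ and $2$, and Theorem~\ref{thm:ternary} suggests that it may be of order $1/L$. It would also be interesting to base hardness against polynomial time on polynomial LWE, which our guessing steps do not allow. Finally, the proof uses two features of the model: the derivative of the ReLU takes only the values $0$ and $1$, and one mask acts on all rows of a weight matrix. Smooth activations and block sparsity each lack one of them, and we leave both cases open.

\begin{thebibliography}{99}
\small

\bibitem{AKPW13} J.~Alwen, S.~Krenn, K.~Pietrzak, and D.~Wichs. Learning with rounding, revisited: New reduction, properties and applications. In \emph{CRYPTO}, 2013.

\bibitem{BCC22} L.~Becchetti, A.~da Cunha, A.~Clementi, F.~d'Amore, H.~Lesfari, E.~Natale, and L.~Trevisan. On the multidimensional random subset sum problem. arXiv:2207.13944, 2022.

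\bibitem{BRV26} A.~Bogdanov, A.~Rosen, and N.~Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.

\bibitem{BRST21} J.~Bruna, O.~Regev, M.~J.~Song, and Y.~Tang. Continuous LWE. In \emph{STOC}, 2021.

\bibitem{Bur22} R.~Burkholz. Most activation functions can win the lottery without excessive depth. In \emph{NeurIPS}, 2022.

\bibitem{CBCD26} B.~A.~Christopherson, J.~Baretz, D.~Colgrove, and S.~Dandan. Double-scoring: Reliable extraction of strong lottery tickets. arXiv:2607.20555, 2026.

\bibitem{CDN23} A.~da Cunha, F.~d'Amore, and E.~Natale. Polynomially over-parameterized convolutional neural networks contain structured strong winning lottery tickets. In \emph{NeurIPS}, 2023. arXiv:2311.09858.

\bibitem{FGMN26} D.~Ferr\'e, F.~Giroire, F.~Mallmann-Trenn, and E.~Natale. Structured vs.\ unstructured pruning: An exponential gap. arXiv:2603.02234, 2026.

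\bibitem{FC19} J.~Frankle and M.~Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. In \emph{ICLR}, 2019.

\bibitem{GRP23} A.~Giannou, S.~Rajput, and D.~Papailiopoulos. The expressive power of tuning only the normalization layers. arXiv:2302.07937, 2023.

\bibitem{GKPV10} S.~Goldwasser, Y.~T.~Kalai, C.~Peikert, and V.~Vaikuntanathan. Robustness of the learning with errors assumption. In \emph{Innovations in Computer Science}, 2010.

\bibitem{KMS20} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.

\bibitem{KN26} A.~Kumar and E.~Natale. A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860, 2026.

\bibitem{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Lue98} G.~S.~Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Structures and Algorithms}, 12:51--62, 1998.

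\bibitem{MYSS20} E.~Malach, G.~Yehudai, S.~Shalev-Shwartz, and O.~Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. In \emph{ICML}, 2020.

\bibitem{OHR20} L.~Orseau, M.~Hutter, and O.~Rivasplata. Logarithmic pruning is all you need. In \emph{NeurIPS}, 2020.

\bibitem{PRS17} C.~Peikert, O.~Regev, and N.~Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. In \emph{STOC}, 2017.

\bibitem{PRNVP20} A.~Pensia, S.~Rajput, A.~Nagle, H.~Vishwakarma, and D.~Papailiopoulos. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. In \emph{NeurIPS}, 2020.

\bibitem{RWKFR20} V.~Ramanujan, M.~Wortsman, A.~Kembhavi, A.~Farhadi, and M.~Rastegari. What's hidden in a randomly weighted neural network? In \emph{CVPR}, 2020.

\bibitem{Reg09} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{Journal of the ACM}, 56(6), 2009.

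\bibitem{Tel16} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem{VV25} N.~Vafa and V.~Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517, 2025.

\bibitem{WPR24} E.~Williams, A.~Payeur, A.~H.-W.~Ryoo, T.~Jiralerspong, M.~G.~Perich, L.~Mazzucato, and G.~Lajoie. Expressivity of neural networks with random weights and learned biases. arXiv:2407.00957, 2024.

\bibitem{YS19} G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. In \emph{NeurIPS}, 2019.

\bibitem{Zha16} M.~Zhandry. The magic of ELFs. In \emph{CRYPTO}, 2016.

\end{thebibliography}

\appendix

\section{Omitted Proofs}
\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Fix $i\in[d]$ and all coordinates of $\bv x$ except $x_i$. We use the standard count of linear pieces, as in \cite{Tel16}. On an interval of values of $x_i$ where $D_1,\dots,D_{\ell-1}$ are constant, the $N$ pre-activations of layer $\ell$ are affine. So this interval splits into at most $N+1$ intervals on which $D_\ell$ is also constant. The line is thus partitioned into at most $(N+1)^L$ intervals, possibly single points, on which all masks are constant.

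On each of them, $g(\bv x)-\ip{\ws}{\bv x}$ is affine in $x_i$ with slope $J_i-w_i^\star$. If this slope exceeds $\tau$ in absolute value, the points where $|g(\bv x)-\ip{\ws}{\bv x}|\le\zeta$ lie in an interval of length at most $2\zeta/\tau$. That interval has probability at most $\sqrt d\,(2\zeta/\tau+\rho)$. Summing over the pieces and over $i$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
By monotonicity, we may assume that $\eps=\eta N^{-2L-4}$. Then $1/\eps\le T^{O(1)}$ by \eqref{eq:standing}.

Fix an orthogonal matrix $R$ that maps $(1,\dots,1)$ to $\ws$. Put $U=R\diag(\bv t)$, so that $U\bv t=\ws$. The weights $W_1^\top=UG_1$, $W_\ell^\top=G_\ell$ for $\ell\ge2$, and $\bv a$ form a Gaussian network. The circuit stores $\bar R$ and forms the approximate weights
\[
\hat W_1^\top=\bar R\diag(\bv t)\bar G_1,\qquad \hat W_\ell^\top=\bar G_\ell\quad(\ell\ge2),\qquad \bar{\bv a}.
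\]
It runs the pruning algorithm on them. Let $\hat g$ be the resulting function, with gradient $\hat{\bv J}$. Let $g$ be the function that the algorithm produces from the exact weights with the same coins.

Let $\mathcal E$ be the event that all entries of $G_1,\dots,G_L$, $\bv a$ and $W_1$ have absolute value at most $N-1$, and that $W_1$ and $\hat W_1$ agree after rounding down to $T$ places. Under the first condition, the entries of $W_1-\hat W_1$ are at most $2N^22^{-P}$ in absolute value. A standard Gaussian lies this close to $2^{-T}\Z$ with probability $O(N^22^{T-P})$. With Gaussian tail bounds, this gives $\Pr(\mathcal E)\ge1-1/N$. By Markov's inequality, $\|\bv x\|_2\le N$ with probability at least $1-1/N$.

When both events occur, the algorithm gives the same output on the exact and approximate weights. The biases and $\lambda$ are at most $2^T$ in absolute value, so all activations are at most $2^TN^{O(L)}$. Induction over the layers gives
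\[
|\hat g(\bar{\bv x})-g(\bv x)|+|\ip{\ws}{\bar{\bv x}-\bv x}|\le4^TN^{O(L)}2^{-P}\le2\eps .
\]
Since \eqref{eq:main} is violated, with probability at least $3/N$ both events occur and $|\hat g(\bar{\bv x})-\ip{\ws}{\bar{\bv x}}|\le3\eps$.

The input $\bar{\bv x}$ is independent of $\hat g$. Apply Lemma~\ref{lem:gradient} to them with $\zeta=3\eps$, $\tau=\eta/(2N)$ and $\rho=2^{-P}$. The resulting bound is at most
\[
N^{3/2}N^{2L}\bigl(12N^{-2L-3}+2^{-P}\bigr)\le1/N .
\]
So, with probability at least $2/N$, both events occur and $\|\hat{\bv J}(\bar{\bv x})-\ws\|_2\le\sqrt d\,\tau\le\eta/2$.

Let $D_\ell$ be the activation masks of $\hat g$ at $\bar{\bv x}$, and put $\bv v=\lambda\bar G_1D_1\cdots\bar G_LD_L\bar{\bv a}$. Then $\hat{\bv J}(\bar{\bv x})=\bar R\diag(\bv t)\bv v$, which differs from $U\bv v$ by at most $2^TN^{O(L)}2^{-P}\le\eta/2$ in Euclidean norm. Hence
\[
\|\bv v-\bv t\|_2=\|U\bv v-\ws\|_2\le\eta .
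\]
By averaging, we can fix one value of $\bar{\bv x}$, with $\|\bv x\|_2\le N$, and store it in the circuit. The circuit computes the masks $D_\ell$ exactly, using numbers with $O(LP)$ digits.
\end{proof}

\section{Proof of Theorem~\ref{thm:ternary}}
\label{app:ternary}

Choose $\gamma<1$ with $c<\alpha\gamma$, and then $0<c'<\min\{c,\beta\gamma,1-\gamma\}$. Put $\eta=N^{-(L+9)}$ and $n=\lceil d^\gamma\rceil$. Then $\log q=O(d^{c'})$, the conditions \eqref{eq:standing} hold at level $1$, and $\eps\le N^{-(3L+13)}=\eta N^{-2L-4}$.

Suppose that \eqref{eq:main} is violated. The proof of Lemma~\ref{lem:product} applies with $\bar G_2,\dots,\bar G_L,\bar{\bv a}$ replaced by the matrices $W_2^\top,\dots,W_L^\top$ and the vector $\bv a$ that the algorithm outputs. Indeed, these are bounded, need no rounding, and are independent of $\bv x$. The constants in that proof do not depend on $L$.

The vector $D_1W_2^\top D_2\cdots W_L^\top D_L\bv a$ has integer entries of absolute value at most $N^{L-1}$, and it is nonzero when \eqref{eq:product} holds. After division by $N^{L-1}$, it fits the grid with $X=\emptyset$ and $\theta_i=N^{-(L-1)}=\eta Q_1^2$. We obtain a level-$1$ solver with success probability at least $2/N$, and $n$ is admissible for this probability. Lemma~\ref{lem:first} gives $2/N\le2^{-d+o(d)}$, which contradicts $\log N\le d^{c'}$.\hfill$\square$

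\paragraph{The exponent is of the right order.}
Let $L\ge3$ and $N\ge d^2$, and put $K=\lfloor N/(d+1)\rfloor$. Keep $d$ first-layer neurons, and write $\ws$ as a linear combination of their weight vectors. With high probability, these vectors and the coefficients have norm $d^{O(1)}$. Choose biases so that every kept neuron before the last hidden layer is active on the unit ball. Let layers $2,\dots,L-1$ each hold $K$ copies of the $d$ first-layer outputs and $K$ copies of an accumulator. With weights in $\{-1,0,1\}$, each of the layers $3,\dots,L$ can then perform one step of Horner's rule in base $K$ on the coefficients. In the last hidden layer keep a single accumulator, with a bias that cancels its constant term. After rescaling by $\lambda$, the error is at most $d^{O(1)}K^{-(L-2)}$, which is $N^{-\Omega(L)}$ for large $L$.

\section{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

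In all three parts we keep one neuron in each of the layers $L,L-1,\dots,2$, chosen in this order. The neuron in layer $L$ has output weight in an interval $[\Lambda_0,2\Lambda_0]$ specified below. Each subsequent neuron is joined to the previously chosen one by a weight in $[1,2]$. If $\sqrt d/N\le\Lambda_0\le1$, these choices are possible with probability $1-o(1)$. Keeping a set $S$ of first-layer neurons then gives
\[
g(\bv x)=\sigma\Bigl(\Lambda\sum_{i\in S}u_i\,\sigma(\ip{\bv w_i}{\bv x}+b_i)\Bigr),\qquad \Lambda_0\le\Lambda\le2^{L-1}\Lambda_0 .
\]
Here $\bv w_i$ are the rows of $W_1$, and $\bv u$ is the selected row of $W_2$. The $u_i$, $\bv w_i$ and $b_i$ are independent of each other and of $\Lambda$, on which we condition. Since $\sigma$ is $1$-Lipschitz, it suffices to make the argument of the outer $\sigma$ uniformly $\eps$-close to $\ip{\ws}{\bv x}$.

\paragraph{Part (a).}
Take $\Lambda_0=4\pi\sqrt d/N$. Define $\zeta>0$ by $1-e^{-\zeta^2/2}=2\pi\sqrt d/(\Lambda N)$, which is possible because the right side is at most $1/2$. With $\chi_i=\sign\ip{\bv w_i}{\ws}$, keep
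\[
S=\{i:\ 0<\chi_iu_i\le\zeta\}.
\]
Write $c_i=u_i\mathbf 1_{i\in S}$ and $H_i(\bv x)=\ip{\bv w_i}{\bv x}+b_i$. Then $\Ex[c_i\mid\bv w_i,b_i]=\chi_i(1-e^{-\zeta^2/2})/\sqrt{2\pi}$. The law of $(\bv w_i,b_i)$ is symmetric and $\sigma(s)-\sigma(-s)=s$, so
\[
\Ex[\chi_i\sigma(H_i(\bv x))]=\tfrac12\Ex[\chi_iH_i(\bv x)]=\ip{\ws}{\bv x}/\sqrt{2\pi d}.
\]
Thus $\Lambda\sum_ic_i\sigma(H_i(\bv x))$ has mean exactly $\ip{\ws}{\bv x}$.

Let $r_i$ be independent uniform signs. Symmetrization bounds the expected supremum of a centered sum by twice that of the sum with signs $r_i$. The contraction principle then removes a $1$-Lipschitz function vanishing at $0$ at the cost of another factor $2$ \cite[Lemma~6.3 and Theorem~4.12]{LT91}. Using $|c_i|\le|u_i|$ and $\varsigma^2\le d$,
\[
\Ex\sup_{\|\bv x\|_2\le1}\Bigl|\Lambda\sum_ic_i\sigma(H_i(\bv x))-\ip{\ws}{\bv x}\Bigr|
\le4\Lambda\,\Ex\sup_{\|\bv x\|_2\le1}\Bigl|\sum_ir_i|c_i|H_i(\bv x)\Bigr|
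\le8\Lambda\sqrt{Nd}\le\frac{2^{L+4}\pi d}{\sqrt N}.
\]
Markov's inequality completes the proof.

\paragraph{Part (b).}
Take $\Lambda_0=1$, and use only the first $\lceil C_Ld^2\log(d/\eps)\rceil=O(d^3)$ neurons of the first layer. With probability $1-o(1)$, all of them have $\|\bv w_i\|_2\le2\sqrt d$. On this event, each one with $b_i\ge2\sqrt d$ is affine on the unit ball. We do not condition on the event, and subtract its failure probability at the end.

\emph{Gaussian vectors from pairs.} Group the neurons into pairs $(u,\bv w,b)$, $(u',\bv w',b')$, and consider a pair with $u,-u'\in[1,2]$. Put $V=u^2+u'^2\in[2,8]$ and $Y=(ub+u'b')/\sqrt d$. Given $u,u'$, let $\psi$ be the sub-probability density of $Y$ on the event $b,b'\ge2\sqrt d$, and let $\phi$ be the standard Gaussian density. For $y\ge0$, integrating over $b'/\sqrt d\in[4,5]$ gives $\psi(y)\ge\phi(5)\phi(y+10)/2$. The case $y<0$ is symmetric. So $\psi(y)$ is at least an absolute constant times $e^{-y^2}$. Hence $\psi\ge c_0\psi_0$, where $\psi_0$ is the density of $\mathcal N(0,V/16)$ and $c_0>0$ is an absolute constant.

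If $b,b'\ge2\sqrt d$, accept the pair with probability $c_0\psi_0(Y)/\psi(Y)$. Pairs are then accepted independently with a constant probability. Given acceptance and $u,u'$, the vector $\bv Z=(u\bv w+u'\bv w',\,4Y)$ has law $\mathcal N(0,VI_D)$, where $D=d+1$. When its two neurons are affine, the pair contributes $\ip{\bv Z}{(\bv x,\sqrt d/4)}$ to the sum over $S$. It therefore suffices to find accepted pairs whose vectors sum to within $\eps'=\eps/(2^L\sqrt d)$ of $\bv z^\star=(\ws/\Lambda,0)$. We condition on the set of accepted pairs and on $\bv u$.

\emph{The candidates.} For a large constant $C_L'$, put
\[
\gamma=\frac1{400\sqrt D},\qquad k=\lceil C_L'D^{3/2}\log(d/\eps)\rceil,\qquad K=\bigl\lceil100\,(6\sqrt{kD}/\eps')^D\bigr\rceil .
\]
Form $k$ groups of $\lceil2e/\gamma\rceil$ accepted pairs. This takes $O(d^2\log(d/\eps))$ pairs, which are available with probability $1-o(1)$ if $C_L$ is large. A candidate picks one pair uniformly from each group. Draw $K=(d/\eps)^{O(d)}$ independent candidates. By the Chernoff bound, two of them share at least $\gamma k$ pairs with probability at most $2^{-\gamma k}$. For large $C_L'$ we have $K^22^{-\gamma k}\le0.01$. We may therefore condition on a list in which all overlaps are smaller than $\gamma k$.

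\emph{The second moment.} The sum of a candidate is an isotropic Gaussian vector with coordinate variance in $[2k,8k]$. Since $k\ge2D$, the ball of radius $\eps'$ around $\bv z^\star$ lies in the unit ball after division by the standard deviation. Before this division, it contains a cube of side $2\eps'/\sqrt D$. Each candidate thus hits it with probability at least
\[
(2\eps'/\sqrt D)^D(16\pi k)^{-D/2}e^{-1/2}\ge100/K .
\]
Two candidates have coordinatewise correlation $0\le\rho\le4\gamma$. On the product of two unit balls, the joint density of their normalized sums exceeds the product of the marginals by a factor of at most
\[
(1-\rho^2)^{-D/2}e^{\rho/(1-\rho^2)}\le1.02 .
\]
By Chebyshev's inequality, no candidate hits the ball with probability at most $1/100+0.02$. The total failure probability is at most $0.04+o(1)$.

\paragraph{Part (c).}
We recall the construction of \cite{PRNVP20}. It uses Lueker's theorem \cite{Lue98} in the following form. Take $C\log(1/\zeta)$ independent samples from a fixed density that is bounded below on $[-1,1]$, with $C$ a large constant and $\zeta\le1/2$. With probability at least $1-\zeta$, every point of $[-1,1]$ is within $\zeta$ of a subset sum.

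Take $\Lambda_0=1$. Since $\|\ws\|_1\le d$ and $x_j=\sigma(x_j)-\sigma(-x_j)$, the function $\ip{\ws}{\bv x}/\Lambda$ is a sum of at most $4d$ terms $s\,\sigma(\pm x_j)$ with $|s|\le1$. Give each term its own block of $O(\log(d/\eps))$ first-layer neurons. In that block, delete the biases and all incoming weights except those from $x_j$, and retain the neurons whose remaining weight has the required sign. Such a neuron contributes $u_i|w_{ij}|\,\sigma(\pm x_j)$. Apply Lueker's theorem to the numbers $u_i|w_{ij}|$ with $\zeta=\eps/(2^{L+6}d)$, and take a union bound over the blocks. Each subset is found by enumeration in time $\mathrm{poly}(d/\eps)$.\hfill$\square$

\end{document}
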